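\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumitem}
\DeclareMathOperator{\C}{C}
\DeclareMathOperator{\D}{D}
\newcommand{\Cev}{\C_{\textnormal{ev}}}
\newcommand{\Codd}{\C_{\textnormal{odd}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bits}{\{0,1\}}

\title{Online Kolmogorov complexity on one-way tapes needs linear space to be additive:\\ a sharp trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The space needed for additivity of online complexity}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
  Two players recite an $n$-bit string $x$, and each says every other bit.
  The {\em dialogue complexity} of $x$ is the minimal total length of their programs.
  Bauwens and Marchenko proved that if the players have space $s+6n+O(1)$, then it exceeds the space-bounded Kolmogorov complexity $\C^s(x)$ by at most $O(\log (sn))$.
  We determine what is lost with less space.
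  We use the same machines, which read program and input once from left to right.
  Let the players have space $s'$, and assume $\log n \ll s \ll s'$ and $s \le k \le n/3$.
  Then the maximal dialogue complexity of an $n$-bit string with $\C^s(x) \le k$ is
  \[
    k + \big(\tfrac 12 \pm o(1)\big)\, s\, \big\lfloor (1 \pm o(1))\, k/s' \big\rfloor \pm O(\log n).
  \]
  Thus in this range, additivity has a sharp threshold at $s'=k$.
  In particular, the term $6n$ can not be replaced by $o(n)$.
\end{abstract}

\section{Introduction}

Online Kolmogorov complexity measures the information needed to produce a sequence of replies while the questions arrive one by one~\cite{CSVV}.
In the simplest case, a string $x$ is the transcript of a conversation in which two players alternately say a bit.
The {\em odd} and {\em even} complexities $\Codd(x)$ and $\Cev(x)$ are the minimal lengths of programs for the first and the second player.
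Their sum $\D(x)$ is the {\em dialogue} complexity.

The chain rule for entropy suggests that $\D(x)$ is close to the plain complexity $\C(x)$.
This is false: the difference can be linear in $|x|$, see~\cite{Bauwens14}.
But the expected bound is valid if all computations are restricted in space.
We write the space bound as a superscript, see section~\ref{sec:def}.

\begin{theorem}[\cite{BM}]\label{th:BM}
  If $s' = s + 6|x| + O(1)$, then
  \[
    \D^{s'}(x) \le \C^s(x) + O(\log s + \log |x|).
  \]
\end{theorem}

For large $s$, the overhead $6|x|$ is negligible.
For small $s$ it is almost all of the space: a string that is printed with $\log^2 |x|$ bits of memory is recited by players who can store the whole conversation.
Is this needed? And if the players have less memory, how much longer must their programs be?

The main result answers both questions.
Each time that the conversation accumulates enough information to fill the memory of a player, the programs grow in the worst case by {\em half} of the memory of the machine that prints~$x$.

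\begin{theorem}\label{th:main}
  For each $\eps \in (0,\frac 12)$ there exists a $c$ such that the following holds for all $n \ge 2$, $s$ and $s'$ with $c \log n \le s \le n$ and $s' \ge cs$.
  \begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=*]
    \item For each $n$-bit $x$ and $k = \C^s(x)$,
      \[
        \D^{s'}(x) \le k + \big(\tfrac 12 + \eps\big)\, s\, \Big\lfloor \frac{(1+\eps)k}{s'} \Big\rfloor + O(\log n).
      \]
    \item For each $k$ with $s \le k \le n/3$, there exists an $n$-bit $x$ with $\C^s(x) \le k$ and
      \[
        \D^{s'}(x) \ge k + \big(\tfrac 12 - \eps\big)\, s\, \Big\lfloor \frac{(1-\eps)k}{s'} \Big\rfloor - O(\log n).
      \]
  \end{enumerate}
\end{theorem}

Thus under these assumptions, the excess is logarithmic if $s' > (1+\eps)k$, and it can be almost $s/2$ as soon as $s' \le (1-\eps)k$.
For example, let $s = \lceil \sqrt n \rceil$, $k = \lfloor n/3 \rfloor$ and $\eps = 1/5$.
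Then item (b) shows that theorem~\ref{th:BM} becomes false if $6|x|$ is replaced by $|x|/5$.
For the same $s$, item (a) shows that it can be replaced by $1.01|x|$.

\medskip
\noindent
{\em Remarks.}
\begin{itemize}[leftmargin=*, label=--]
  \item
    The theorem says nothing if $s$ is below $c\log n$ or if $s'$ is close to $s$.
    Hence it does not supersede theorem~\ref{th:BM} for large~$s$.
  \item
    Item (b) uses that the input tape is one-way, as it is in~\cite{BGRS,BM}.
    This can not be avoided.
    If the players may reread the full transcript so far, then for $\log n \le s \le n$, space $O(s\log n)$ is enough for a logarithmic excess, see proposition~\ref{prop:reread}.
    Thus for small $s$, the linear overhead is needed only to remember the conversation.
\end{itemize}

Related trade-offs are known in prediction and compression.
Sharan, Kakade, Liang and Valiant~\cite{SKLV} showed that a hidden Markov model with $2^s$ states can be predicted from the last $\ell$ symbols with an average extra log loss of at most $s/\ell$ per symbol.
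This is optimal up to a constant factor among predictors that see only such a window.
Gagie~\cite{Gagie} obtained a nearly tight trade-off between memory and redundancy for one-pass compression, relative to empirical entropy.
The first result suggests an excess of order $ks/s'$.
However, our players may use their memory in any way, and their programs may depend on the future of~$x$.
The latter is the reason for the factor~$\frac 12$.

\bigskip
\noindent
{\em Proof structure.}
For the upper bound, we cut the computation that prints $x$ into phases that each read almost $s'$ program bits.
Inside a phase, the players split a measure into an odd and an even factor and use arithmetic coding, as in~\cite{BM}.
At the end of a phase they must clear their memory.
Suppose that the state of the printing machine has probability $2^{-\beta}$, given the output of the phase. There are 2 options.
\begin{itemize}[leftmargin=*, label=--]
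  \item Both programs describe this state. Then $\beta$ bits are paid twice.
  \item Neither does, and the players restart from a random state. This saves $\beta$ bits and costs about $s$ bits.
\end{itemize}
The cheaper option loses about $\min(\beta, s-\beta) \le s/2$ bits. The details are in section~\ref{sec:upper}.

For the lower bound, the odd player repeatedly says slightly more than $s'$ random bits and then asks random questions about them.
The printing machine knows the questions in advance.
It uses half of its memory for the questions and the other half to accumulate the answers.
In section~\ref{sec:quiz} we construct questions for which the even player can do little better than to have all questions or all answers in his program.
Section~\ref{sec:proof} finishes the proof.

\section{Definitions}\label{sec:def}

We use the machines of~\cite{BGRS,BM}.
They have a program tape and an input tape, which are read-only, one-way, and have end markers.
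They also have a write-only output tape and 2 binary stacks.
The {\em space} of a computation is the maximal total size of the stacks.
Since the finite control can remember the last symbol of each tape, we may assume that a machine obtains each symbol by a single {\em request}.

Fix an optimal machine $U$ as in~\cite[proposition 1]{BM}.
It simulates any other machine with a constant increase of program length and space.

\begin{definition}
  $\C^s(x)$ is the minimal length of a program on which $U$, with empty input, prints $x$ in space~$s$. Moreover,
  \begin{align*}
    \Cev^s(x) &= \min\big\{|p| : U(p, x_1x_3\cdots x_{i-1}) = x_i \textnormal{ in space $s$ for all even } i \le |x|\big\},\\
    \Codd^s(x) &= \min\big\{|p| : U(p, x_2x_4\cdots x_{i-1}) = x_i \textnormal{ in space $s$ for all odd } i \le |x|\big\},
  \end{align*}
  and $\D^s(x) = \Cev^s(x) + \Codd^s(x)$. Without superscript, the space is unbounded.
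\end{definition}

\noindent
{\em Remarks.}
\begin{itemize}[leftmargin=*, label=--]
  \item
    We describe machines with a constant number of binary work tapes.
    If their maximal lengths add up to $t$, then the machine can be simulated on 2 stacks in space $t + O(\log t)$, see~\cite[section 2]{BM}.
  \item
    Logarithms are binary. Constants in $O(\cdot)$ depend only on $U$.
    Both items of theorem~\ref{th:main} and the propositions below are trivial for bounded $n$, so we assume that $n$ is large.
    Then $\C^s(x) \le 2n$ for all $n$-bit $x$ and $s \ge \log n$.
\end{itemize}

\section{Online coding in small space}\label{sec:upper}

In this section we prove the following explicit form of the upper bound.

\begin{proposition}\label{prop:upper}
  Let $|x| = n \ge 2$, $\log n \le s \le n$, $b \ge s$ and $k = \C^s(x)$. Then
  \[
    \D^{s'}(x) \le k + \Big\lfloor \frac kb \Big\rfloor \Big(\frac s2 + O(\log n)\Big) + O(\log n),
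  \]
  where $s' = b + O(\sqrt{bs})$.
\end{proposition}

Arithmetic coding was applied to sources with small memory in~\cite{TVZ}.
We need its standard finite precision version, see for example~\cite{WNC}, in the following form.

\begin{lemma}\label{lem:decoder}
  There exists a procedure with parameter $h \ge 1$ that keeps $O(h)$ bits of memory and reads a program from left to right.
  In each call it receives an integer $N \in [0,2^h]$ and returns a bit. It has the following property.
  Consider $t \le 2^h$ calls $N_1, \ldots, N_t$, bits $\sigma_1, \ldots, \sigma_t$, and distributions $\pi_i$ on $\bits$ with $|\pi_i(0) - N_i2^{-h}| \le 2^{-h}$.
  Then the calls return $\sigma_1, \ldots, \sigma_t$ for some program of length at most
  \[
    \sum_{i \le t} \log \frac 1{\pi_i(\sigma_i)} + O(h).
  \]
\end{lemma}

\noindent
We call $\log (1/\pi_i(\sigma_i))$ the {\em cost} of the $i$-th call.

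\begin{proof}
  Let $H = 2^h + 4$. The procedure keeps integers $0 \le V < R$. Initially $V=0$ and $R=1$. A call is served as follows.

  \medskip
  \noindent
  {\em While $R < H$, double $R$ and $V$, and add the next program bit to $V$.
  Let $R_0 = \lfloor R(N+2)/H \rfloor$ and $R_1 = R - R_0$.
  If $V < R_0$, set $R = R_0$ and return $0$.
  Otherwise, subtract $R_0$ from $V$, set $R = R_1$ and return $1$.}

  \medskip
  \noindent
  As long as the replies are the required ones, $R$ and the number $e$ of bits that were read do not depend on the program.
  By induction, each integer in $[0,R)$ is the value of $V$ for some $e$-bit program that gave the required replies so far.
  Since $R \ge H$ after the loop, we have $R_0/R \ge (N+1)/H$ and $R_1/R \ge (2^h - N + 1)/H$.
  Hence $R$ stays positive, and the $i$-th reply multiplies it by at least $\pi_i(\sigma_i)2^h/H$.
  At the end,
  \[
    2H > R \ge 2^e \cdot (1 + 2^{2-h})^{-t} \cdot \prod_{i \le t} \pi_i(\sigma_i).
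  \]
  For $t \le 2^h$, this is the required bound on $e$.
  \qed
\end{proof}

\begin{proof}[of proposition~\ref{prop:upper}]
  We may assume $b \le 3n$, because $k \le 2n$.
  Let $p$ be a $k$-bit program that prints $x$ in space~$s$.

  \medskip
  \noindent
  {\em States and phases.}
  A {\em state} consists of a control state of $U$, stacks of total size at most $s$, the number of program bits that were read, and the number of bits that were printed.
  The last number is the {\em position} of the state.
  We encode states by strings of length $S = s + O(\log n)$. Note that $s \le S \le O(s)$.

  To {\em feed} a bit $\sigma$ to a state, we resume $U$ from this state with empty input.
  The first request for a program bit is answered by $\sigma$, and we pause just before the next one.
  However, once $k$ program bits have been read, all requests are answered by the end marker and we do not pause.
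  A halted state remains unchanged.
  Feeding {\em fails} if we start from a string that is not a state, or if $U$ loops, exceeds space $s$, or exceeds position~$n$.
  With a step counter to detect loops, this is computed in space $O(S)$.
  A string is fed bit by bit.

  Let $J = \lfloor k/b \rfloor + 1$. Extend $p$ to length $Jb$ and feed it to the initial state~$q_0$.
  This prints $x$, and the added bits have no effect.
  Let $q_j$ be the state after $jb$ bits and let $i_j$ be its position.
  The output of {\em phase} $j$ is $z_j = x_{i_{j-1}+1} \cdots x_{i_j}$, which may be empty.

  \medskip
  \noindent
  {\em The measures.}
  By induction on $j$, we define a function $Q_j$ and decide whether $q_j$ is {\em announced}.
  The state $q_0$ is announced.
  Let $q = q_{j-1}$ if this state is announced, and otherwise let $q$ be uniformly random in $\bits^S$.
  Feed $b$ random bits to $q$. Let $z$ be the output and $q'$ the resulting state. Define
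  \[
    Q_j(y) = \Pr\big[\textnormal{no failure, $q$ and $q'$ have positions $i_{j-1}$ and $i_j$, and $zq'$ extends $y$}\big].
  \]
  Note that $Q_j(y) = Q_j(y0) + Q_j(y1)$ if $|y| < |z_j| + S$. Let
  \[
    \alpha_j = \log \frac 1{Q_j(z_j)} \qquad \textnormal{and} \qquad \beta_j = \log \frac{Q_j(z_j)}{Q_j(z_jq_j)} \ge 0.
  \]
  We announce $q_j$ if $j < J$ and $\beta_j \le S/2$.

  Let $b_j$ be the number of bits of $p$ that are fed in phase $j$, thus $\sum_j b_j = k$.
  If $q = q_{j-1}$ and the first $b_j$ random bits equal these bits, then $zq' = z_jq_j$. Hence
  \begin{equation}\label{eq:phase}
    \alpha_j + \beta_j \le
    \begin{cases}
      b_j & \textnormal{if $q_{j-1}$ is announced,}\\
      b_j + S & \textnormal{otherwise.}
    \end{cases}
  \end{equation}

  \medskip
  \noindent
  {\em The players.}
  Each program starts with a self-delimiting description of $n,k,s,b$.
  The rest is read by the procedure of lemma~\ref{lem:decoder}.
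  A player replays the conversation from the start, and does the following for $j = 1, \ldots, J$.
  \begin{enumerate}[leftmargin=*]
    \item
      Obtain $i_j$, and a bit that tells whether $q_j$ is announced, by calls with the uniform distribution. Let $y$ be empty.
    \item
      Extend $y$ bit by bit to $z_j$.
      A bit of the other player is read from the input.
      An own bit is obtained by a call with $\pi(\sigma) = Q_j(y\sigma)/Q_j(y)$.
    \item
      If $q_j$ is announced, extend $y$ to $z_jq_j$ by $S$ more calls of this form, and keep $q_j$ for the next phase.
  \end{enumerate}
  When the player finds the end marker of the input, or finishes phase $J$, he outputs the last bit of $x$ that he obtained by a call, and halts.

  A player makes at most $n + J \cdot O(S) \le O(n)$ calls, so we can use $h = \log n + O(1)$.
  We apply lemma~\ref{lem:decoder} to the calls that occur when all replies are the intended ones.
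  The total cost of step 1 is $O(J\log n)$.
  In step 2, each bit of $z_j$ is paid by exactly one player.
  The probabilities telescope, and both players together pay at most~$\alpha_j$.
  In step 3, each of them pays $\beta_j$.
  Let $A$ be the set of $j \in \{1, \ldots, J-1\}$ for which $q_j$ is announced, and let $\bar A$ be its complement in this range.
  By~\eqref{eq:phase}, steps 2 and 3 cost at most
  \[
    \sum_{j \le J} \alpha_j + 2\sum_{j \in A} \beta_j
    \;\le\; k + \sum_{j \in A} \beta_j + \sum_{j \in \bar A} (S - \beta_j)
    \;\le\; k + (J-1)\frac S2.
  \]
  This gives the required bound on the program lengths. It remains to bound the space.

  \medskip
  \noindent
  {\em Computing $Q_j(y)$.}
  Assume for now that we can look up the bits of $y$.
  Let $P_t(q,q')$ be the probability that feeding $t$ random bits to $q$ leads to $q'$, and that each bit printed at a position $i_{j-1} + i$ with $1 \le i \le \min(|y|, |z_j|)$ equals $y_i$.
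  Up to a factor $1$ or $2^{-S}$, the value $Q_j(y)$ is the sum of $P_b(q,q')$ over a set of pairs that is recognized in space~$O(S)$.
  For $t \le S$ we compute $P_t$ by trying all $t$-bit strings. For larger $t$ we use Savitch's recursion~\cite{Savitch},
  \[
    P_t(q,q') = \sum_{q''} P_{\lfloor t/2 \rfloor}(q,q'') \, P_{\lceil t/2 \rceil}(q'',q').
  \]
  We use floating point numbers.
  Nonzero values are at least $2^{-b-S}$, so exponents have $O(\log n)$ bits.
  All terms are nonnegative, and each term of the expanded expression is affected by $O(b2^S + 2^{2S}) \le 2^{O(S)}$ roundings.
  Hence mantissas of $O(S)$ bits give relative error at most $2^{-h-3}$.
  Such approximations of $Q_j(y0)$ and $Q_j(y1)$ are enough to find the integer $N$ for a call.
  Each level of the recursion stores $O(S)$ bits. Thus the computation uses space
  \begin{equation}\label{eq:savitch}
    O\big(S \log (2 + b/S)\big) \le O(\sqrt{bs}).
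  \end{equation}

  \medskip
  \noindent
  {\em Storing $y$.}
  The bits of $q_j$ are stored directly. But $z_j$ may be much longer than $b$, so we compress it.
  Let $\ell = \lceil \sqrt{bS} \rceil$.
  A {\em record} for a substring $x_i \cdots x_{i'}$ is a tuple $(q,u,i,i')$ with $|u| \le \ell$, such that feeding $u$ to $q$ does not fail and prints these bits at positions $i, \ldots, i'$.
  It may print other bits as well.
  A record takes $\ell + O(S)$ bits, and any bit of the substring is computed from it in space $O(\ell + S)$.

  We store the known prefix of $z_j$ as a list of records for consecutive pieces.
  When a new bit arrives, we search exhaustively for a record for the last piece extended by this bit.
  If there is one, it replaces the last record.
  Otherwise, or if the list is empty, we start a new piece and search for a record for the single bit.

  To bound the length of the list, cut the $b$ bits that are fed in phase $j$ into $\lceil b/\ell \rceil$ parts of length at most~$\ell$.
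  This cuts $z_j$ into segments, and each substring of a segment has a record.
  Hence the search for a single bit succeeds.
  Also, 2 consecutive pieces never start in the same segment, because the first one would have been extended.
  So the list takes at most
  \[
    \lceil b/\ell \rceil \big(\ell + O(S)\big) \le b + O(\sqrt{bs})
  \]
  bits. It is erased after each phase. All other tapes need $O(\sqrt{bs})$ bits.
  \qed
\end{proof}

\noindent
Only the list needs linear space. This implies the claim about rereading from the introduction.

\begin{proposition}\label{prop:reread}
  There exists a machine with a one-way program tape and a two-way input tape with the following property.
  If $|x| = n \ge 2$ and $\log n \le s \le n$, then there are 2 programs of total length at most $\C^s(x) + O(\log n)$ that map $x_1x_2 \cdots x_{i-1}$ to $x_i$ in space $O(s \log n)$, one for all odd and one for all even $i \le n$.
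\end{proposition}

\begin{proof}
  Use the players above with $b = 3n$, so that there is a single phase.
  Look up the bits of $y$ on the input tape. The space is then given by the left side of~\eqref{eq:savitch}.
  \qed
\end{proof}

\section{Quizzes}\label{sec:quiz}

To check that somebody has stored a string $y$, one can ask for a random symbol of a list decodable encoding of $y$, see~\cite{HKRU}.
For example, view $y$ as a polynomial over a field of size $2^a$ and ask for its value at a random point.
The Johnson bound only shows that a forgetful player succeeds with probability at most roughly $2^{-a/2}$.
This would lead to the constant $\frac 14$ in theorem~\ref{th:main}.
We need a probability close to $2^{-a}$, with $a$ bits of questions, $a$ bits of answers, and an encoding that is computed with little additional space.
We obtain this by asking the question in many small rounds.

\begin{definition}
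  A {\em quiz} with $m$ data bits and $a$ question bits consists of $a/v$ rounds, for some divisor $v$ of $a$.
  For each $t \le a/v$ and all {\em questions} $w_1, \ldots, w_t \in \bits^v$, it specifies an {\em answer} $f(y, w_1 \cdots w_t) \in \bits^v$ that is an $\mathbb F_2$-linear function of the {\em data} $y \in \bits^m$.

  A {\em strategy} is a function $g$ that maps such sequences of questions to $\bits^v$.
  Its {\em score} on $y$ is the number of $w \in \bits^a$ such that $g(w_1 \cdots w_t) = f(y, w_1 \cdots w_t)$ for all $t$.

  We have an {\em $(m,a,\lambda,L)$-quiz} if for each strategy, at most $2^L$ strings $y$ give a score above $2^\lambda$.
  These $y$ are called {\em exceptional} for the strategy.
\end{definition}

We need $\lambda \ll a$ and $L \ll m$.
With a single round, this is list decoding of a linear code.
Random linear codes in this regime were studied by Rudra and Wootters~\cite{RW}, who obtain short lists by a chaining argument with random sublists.
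We can afford long lists, and then sampling a sublist gives a short proof.

\begin{lemma}\label{lem:base}
  For large $v$, there exists a $(v^3, v, 6\log v, 4v^2)$-quiz with a single round.
\end{lemma}

\begin{proof}
  Let $m = v^3$, $N = 2^v$ and $K = 4v$.
  Let $f(y,w) = A_wy$, where the $A_w$ are independent uniformly random $v \times m$ matrices over $\mathbb F_2$.
  Consider a tuple of $h$ data strings with $K \le h \le N/2$.
  It is {\em generic} if any $K$ entries are linearly independent.
  A question $w$ is {\em crowded} for the tuple if $A_w$ maps some $K$ entries to the same value.

  For a generic tuple, each $w$ is crowded with probability at most $h^KN^{1-K} \le N2^{-K} = N^{-3}$, independently for different $w$.
  So the probability that at least $hm$ questions are crowded is at most $N^{-2hm}$.
  There are $2^{hm}$ tuples of length $h$, and $\sum_{h \ge 1} (2/N^2)^{hm} < 1$.
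  Hence we can fix the matrices such that for all $h$ in the above range, each generic $h$-tuple has less than $hm$ crowded questions.

  Let $g$ be a strategy and let $Y$ be any set of more than $2^{4v^2} = N^K$ data strings.
  Let $\gamma_w$ be the fraction of $y \in Y$ with $A_wy = g(w)$.
  We claim that for $0 < \gamma \le 1$,
  \begin{equation}\label{eq:levels}
    \big|\{w : \gamma_w \ge \gamma\}\big| \le 6Km/\gamma.
  \end{equation}
  If $\gamma < 6K/N$, the right side exceeds $N$.
  Otherwise, let $h = \lceil 2K/\gamma \rceil \le 3K/\gamma \le N/2$, and draw a tuple of $h$ independent elements from~$Y$.
  There are at most $h^K$ nonempty sets of at most $K$ entries, and each has sum zero with probability at most $1/|Y|$.
  Thus the tuple is generic with probability at least $3/4$.
  If $\gamma_w \ge \gamma$, then the number of entries that $A_w$ maps to $g(w)$ is binomial with mean $\mu \ge 2K$.
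  By Chebyshev's inequality, it is below $K$ with probability at most $4/\mu \le 1/4$.
  So with probability at least $1/2$, the tuple is generic and $w$ is crowded.
  Summing over such $w$ shows that there are at most $2hm$ of them, and~\eqref{eq:levels} follows.

  By~\eqref{eq:levels}, the $j$-th largest $\gamma_w$ is at most $6Km/j$. Hence the average score on $Y$ is
  \[
    \sum_w \gamma_w \le 6Km(1 + \ln N) \le v^6.
  \]
  Therefore, $Y$ can not be the set of strings with score above $v^6$.
  \qed
\end{proof}

These matrices take more than $2^v$ bits, so the printing machine can only use them for small $v$.
The next lemma enlarges a quiz.
It uses a Reed--Solomon code in which the evaluation point is the sequence of previous questions.

\begin{lemma}\label{lem:compose}
  Consider an $(m,a,\lambda,L)$-quiz with $\lambda \ge 0$, and positive integers $T,d,r$ with $Ta \le m$.
  The construction below gives a quiz with parameters
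  \[
    \Big(dm, \quad rTa, \quad r(T\lambda + a + \log d), \quad d(L + Ta) + rTa\Big).
  \]
\end{lemma}

\begin{proof}
  We view the new data $y$ as the coefficients of a polynomial of degree less than $d$ over $\mathbb F_{2^m}$.
  A {\em node} is a string $z$ of length $0, a, \ldots$, or $(T-1)a$.
  There are at most $2^{Ta}$ nodes, and the $m$-bit strings $\hat z = z10 \cdots 0$ are distinct field elements.

  \medskip
  \noindent
  {\em A session consists of $T$ consecutive runs of the old quiz.
  If the questions of the earlier runs in the session form the node $z$, then the next run uses the data $y(\hat z)$.
  The new quiz consists of $r$ consecutive sessions.}

  \medskip
  \noindent
  The answers are linear in $y$. First consider a strategy for a single session.
  At each node $z$ it induces a strategy for the old quiz. Let $E_z$ be its exceptional set.
  Call $z$ {\em easy} for $y$ if $y(\hat z) \in E_z$.
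  A polynomial is determined by $d$ nodes and its values at these nodes.
  Hence at most $2^{d(Ta + L)}$ polynomials have $d$ or more easy nodes.

  Suppose that $y$ has less than $d$ easy nodes.
  Classify the question strings that count in the score by their longest prefix that is an easy node.
  Together with the class of strings without such a prefix, there are at most $d$ classes.
  In the class of $z$, the prefix $z$ is fixed and there are at most $2^a$ choices for the run at~$z$.
  Each later run starts at a node that is not easy, and leaves at most $2^\lambda$ choices.
  So each class has size at most $2^{a + T\lambda}$, and the score is at most $d2^{a + T\lambda}$.

  Now consider a strategy for $r$ sessions.
  Each sequence of questions that fills $0, 1, \ldots$, or $r-1$ sessions induces a strategy for the next session.
  There are at most $2^{rTa}$ such sequences.
  Hence all but $2^{rTa + d(Ta+L)}$ polynomials have less than $d$ easy nodes for each induced strategy.
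  On such a polynomial, the score is at most $(d2^{a + T\lambda})^r$.
  \qed
\end{proof}

\begin{proposition}\label{prop:quiz}
  There exists a constant $c_0$ with the following property.
  Let $1/\eta \ge 8$ be an integer, let $c$ be large enough in terms of $\eta$, and let $n \ge 2$ and $c\log n \le s \le n$.
  Then there are positive integers $m_1, a_2 \le \eta s$ such that for all positive multiples $m \le n$ of $m_1$ and $a \le s$ of $a_2$, there exists an
  \[
    (m, \; a, \; 3\eta a, \; 2\eta m + a)\textnormal{-quiz}.
  \]
  Moreover, a single machine, which reads $O(\log n)$ bits of parameters, then all questions, and then the data, computes all answers in space $2a + c_0\eta s$.
\end{proposition}

\begin{proof}
  Note that $s \ge c$ is large. Let $v = \lfloor \frac 12 \log s \rfloor$.
  We apply lemma~\ref{lem:compose} twice.

  First we apply it to the quiz of lemma~\ref{lem:base}, with $T = v$, $d = d_1 = \lfloor \eta s/v^3 \rfloor$ and $r = r_1 = \lfloor \eta^2d_1v \rfloor$.
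  We obtain an $(m_1,a_1,\lambda_1,L_1)$-quiz with
  \begin{align*}
    m_1 &= d_1v^3 \le \eta s, &
    \lambda_1 &= r_1(6v\log v + v + \log d_1) \le \eta a_1, \\
    a_1 &= r_1v^2 \le \eta^2m_1, &
    L_1 &= 5d_1v^2 + a_1 \le \eta m_1.
  \end{align*}
  The inequalities at the right hold for large $s$, since $\log d_1 \le 2v+2$.
  For large $c$, we also have $a_1 \ge \eta^3s/2 \ge \log n$.

  Let $a_2 = a_1/\eta \le \eta m_1$.
  We apply the lemma to this middle quiz with $T = 1/\eta$, $d = m/m_1 \le n$ and $r = a/a_2$.
  The result has $m$ data bits and $a$ question bits. Its other parameters are
  \begin{align*}
    r(\lambda_1/\eta + a_1 + \log d) &\le 3ra_1 = 3\eta a, \\
    d(L_1 + a_2) + a &\le 2\eta m + a.
  \end{align*}

  The machine stores the $a$ question bits, and keeps $a$ more bits for the answers, which are initially zero.
  When it reads a data bit $y_i = 1$, it adds the answers for the $i$-th unit vector, one round at a time.
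  By linearity, the final result is correct.

  The $i$-th unit vector is a polynomial over $\mathbb F_{2^{m_1}}$ with a single monomial.
  Its value at a node is computed in space $O(m_1 + \log n)$.
  This value is the data for the middle quiz.
  Hence we view it as a polynomial over $\mathbb F_{2^{v^3}}$, evaluate it at a node of the middle quiz, and multiply the result by a matrix~$A_w$.
  For the matrices, and for the irreducible polynomials that define the 2 fields, we take the lexicographically first valid choices.
  They are found by exhaustive search in space $O(m_1 + 2^vv^4)$.
  Since $2^vv^4 \le \eta s$ and $\log n \le \eta s$, the additional space is $O(\eta s)$.
  \qed
\end{proof}

\section{Proof of theorem~\ref{th:main}}\label{sec:proof}

For item (a), apply proposition~\ref{prop:upper} with $b = \lceil s'/(1+\eps) \rceil$.
If $c$ is large, then $b \ge s$, the space $b + O(\sqrt{bs})$ is at most $s'$, and $s/2 + O(\log n) \le (\frac 12 + \eps)s$.

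For item (b), we choose $\eta$ small in terms of $\eps$ and then $c$ large. Let
\[
  B = \lfloor (1-\eps)k/s' \rfloor \qquad \textnormal{and} \qquad k' = k - c_1\lceil \log n \rceil,
\]
where the constant $c_1$ is large enough to pay for the parameters in the program below.
Since $k \ge s \ge c\log n$, we have $k' \ge (1 - \eps/2)k$.

\medskip
\noindent
{\em The quiz.}
If $B = 0$, no quiz is needed and all terms with $B$ below vanish. Otherwise $s' \le k \le n/3$.
In proposition~\ref{prop:quiz}, choose the largest $a$ with $2a + (c_0+1)\eta s \le s$, and the smallest $m$ with $m \ge (1+4\eta)s'$.
Let $\lambda = 3\eta a$ and $L = 2\eta m + a$.
We have $s/2 - O(\eta s) \le a \le s/2$ and $(1-2\eta)(1+4\eta) \ge 1+\eta$. Using $s' \ge cs$, we obtain
\begin{equation}\label{eq:params}
  m + a \le (1+5\eta)s', \qquad m - L \ge (1+\eta)s' - a, \qquad a - \lambda - 1 \ge \big(\tfrac 12 - \eps\big)s.
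\end{equation}
In particular, $m \le n$, and $B(m+a) \le k'$ if $\eta \le \eps/10$.

\medskip
\noindent
{\em The string.}
We define a random conversation $x$. While one player speaks, the other one says zeros.
The conversation starts with $B$ blocks, each with its own uniformly random $y \in \bits^m$ and $w \in \bits^a$.

\medskip
\noindent
{\em In a block, the odd player first says $y$.
Then for $t = 1, 2, \ldots$, the odd player says the question $w_t$, and the even player says the answer $f(y, w_1 \cdots w_t)$.}

\medskip
\noindent
After the blocks, the odd player says $k' - B(m+a)$ more random bits.
So far, the length is $2k' + 2aB \le 3k \le n$. We append zeros to obtain length $n$.

The string $x$ is printed by a program that contains the parameters, then for each block $w$ followed by $y$, and then the remaining random bits.
The machine prints the bits of $y$ as it reads them, and meanwhile computes the answers.
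By proposition~\ref{prop:quiz}, it uses space $2a + c_0\eta s + O(\log n) \le s$.
Hence $\C^s(x) \le k$ for each outcome.

\medskip
\noindent
{\em The odd player.}
There are $2^{k'}$ equally likely outcomes.
The even bits are determined by the preceding odd bits, so any 2 outcomes first differ at an odd position.
Thus a program for the odd player is correct for at most one outcome.
Hence with probability at least $3/4$,
\[
  \Codd^{s'}(x) \ge \Codd(x) > k' - 3.
\]

\noindent
{\em The even player.}
Fix a program $p$ with $|p| \le n$. Consider a block, and fix the contents of all earlier blocks.
Let $u$ be the string of odd bits up to the end of the data $y$ of this block.
Run $U$ on $p$ and an input that extends $u$, until it halts or requests the input symbol after $u$.
The {\em snapshot} consists of the control state, the stacks, the position on the program tape and the output so far.
If before this moment the machine loops, exceeds space $s'$ or prints 2 bits, the snapshot is a special error symbol.
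The snapshot depends on $y$ but not on $w$, and it has at most $2^{s' + O(\log n)}$ possible values.

When the even player must say a bit of the $t$-th answer, his input is $u$ followed by a nonempty string that depends only on $w_1, \ldots, w_t$ and on the index of this bit.
Hence each possible snapshot defines a strategy: continue the computation on this string, and use $0$ if it does not output a single bit within space $s'$.
If $p$ is correct in this block, then $w$ counts in the score on $y$ of the strategy of the actual snapshot.

At most $2^{s' + O(\log n) + L}$ strings $y$ are exceptional for the strategy of some snapshot.
For every other $y$, at most $2^\lambda$ strings $w$ count.
So $p$ is correct in this block with probability at most
\[
  2^{s' + O(\log n) + L - m} + 2^{\lambda - a} \;\le\; 2^{\lambda - a + 1}.
\]
Indeed, by~\eqref{eq:params} the first exponent is at most $a - \eta s' + O(\log n)$, and this is at most $-a$ for large~$c$.

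This bound holds for all contents of the earlier blocks, and these contents determine whether $p$ was correct in them.
Thus $p$ is correct for $x$ with probability at most $2^{-e}$, where $e = B(a - \lambda - 1) \le n$.
There are less than $2^{e-2}$ programs of length at most $e-3$.
Hence with probability at least $3/4$,
\[
  \Cev^{s'}(x) > e - 3 \ge \big(\tfrac 12 - \eps\big)sB - 3.
\]

Some outcome $x$ satisfies the bounds for both players.
Adding them gives item~(b), and theorem~\ref{th:main} is proven.

\medskip
\noindent
{\em Remark.}
The lower bound only counts snapshots.
Hence it remains valid if the odd player has unbounded space and the even player can move in both directions on his program tape.

\end{document}
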